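\documentclass[letterpaper,11pt]{article}

\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}

\title{The Baron--Kahn Inequality via Projections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Baron and Kahn showed that, for increasing events in a finite product space with positively associated factors, the largest number occurring disjointly is stochastically dominated by the number that would occur if the events were independent. We give a short, self-contained proof, based on the fact that a set is contained in the product of its projections.
\end{abstract}

\section{Introduction}

This note gives a simpler proof of Baron and Kahn's extension \cite{BaK} of the van den Berg--Kesten Inequality.

We first fix terminology. For real random variables, $X\preccurlyeq Y$ ($X$ is \emph{stochastically dominated} by $Y$) means that $\Pr(Y<r)\leq \Pr(X<r)$ for every real $r$. A subset of a poset is \emph{increasing} if it is closed upward and \emph{decreasing} if it is closed downward. A probability measure $m$ on a poset is \emph{positively associated} (PA) if $m(F)m(G)\leq m(F\cap G)$ for all decreasing $F$ and $G$. Taking complements shows that this property is unaffected by reversing the order. Since intersections of decreasing sets are decreasing, a PA measure satisfies
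\begin{equation}\label{PA}
m(F_1)\cdots m(F_k)\leq m(F_1\cap\cdots\cap F_k)
\qquad\text{for all decreasing } F_1,\ldots,F_k.
\end{equation}

Throughout, $(\Omega,\mu)=\prod_{i=1}^n(\Omega_i,\mu_i)$, where each $\mu_i$ is a probability measure on a finite poset $\Omega_i$. (Countable $\Omega_i$'s would require no changes.) All products carry the product order and the product measure, and $[n]=\{1,\ldots,n\}$. A set $S\subseteq[n]$ is a \emph{witness} for $A\subseteq\Omega$ at $\omega\in\Omega$ if $A$ contains every point that agrees with $\omega$ on $S$. Events $A_j$ ($j\in I$) \emph{occur disjointly} at $\omega$ if they have pairwise disjoint witnesses there, and $\square_{j\in I}A_j$ is the set of such $\omega$. The BK Inequality of van den Berg and Kesten \cite{BK} says that
\begin{equation}\label{eq:BK}
\Pr(A\,\square\, B)\leq \Pr(A)\Pr(B)
\end{equation}
when $\Omega=\{0,1\}^n$ and $A,B$ are increasing. Here is the extension.

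\begin{thm}[Baron and Kahn {\cite[Theorem 1]{BaK}}]\label{main}
Suppose each $\mu_i$ is PA, and the events $A_1,\ldots,A_k\subseteq\Omega$ are all increasing or all decreasing. For $\omega$ drawn from $\mu$, put
\[
X=X(\omega)=\max\{|I| : I\subseteq[k],\ \omega\in\square_{j\in I}A_j\},
\]
and let $Y=Y_1+\cdots+Y_k$, where the $Y_j$'s are independent Bernoulli variables with $\Pr(Y_j=1)=\mu(A_j)$. Then $X\preccurlyeq Y$.
\end{thm}

\bigskip\noindent\textbf{\emph{Remarks.}}
\begin{itemize}
\item[(i)] For $k=2$, the inequality $\Pr(Y<r)\leq\Pr(X<r)$ gives \eqref{eq:BK} when $r=2$. When $r=1$ it says that $\mu$ is PA, which on $\{0,1\}^n$ is Harris's Inequality \cite{Harris}. We assume neither of these results, nor Reimer's Theorem \cite{Reimer}. The only correlation inequality used is the hypothesis \eqref{PA} on the individual factors.

\item[(ii)] The proof in \cite{BaK} starts from $X$ and inducts on the number of coordinates that influence two or more of the events. Each step splits one such coordinate into $k$ copies and rebuilds the events on the larger space. The work lies in tracking the effect of this on disjoint occurrence. One extends witnesses and $X$ to partial configurations and separates three cases according to the value of $X$ on the other coordinates. In the critical case one then determines, before and after the split, which values of the chosen coordinate complete a family of $r$ disjoint witnesses.

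We avoid that analysis by starting from $Y$. The event $\{Y<r\}$ is a decreasing set of $k\times n$ arrays, and we collapse the columns in turn, each time intersecting the $k$ projections. This operation does not lower the probability of \emph{any} decreasing set, so the intermediate sets never have to be described. Witnesses appear only once, in a deterministic observation at the end.
\end{itemize}

\bigskip\noindent\textbf{\emph{Historical Note.}}
Passing between one sample and several independent ones, a coordinate at a time, is the classical approach to \eqref{eq:BK}; see \cite{BK}, \cite{BF} and \cite[Section 2.3]{Grimmett}, and compare McDiarmid's clutter theorem \cite{McD}. Cerf and Tesio \cite{CT} recently gave a simplified splitting proof of a strengthened form of \eqref{eq:BK}, for two increasing events in $\{0,1\}^n$, by classifying the ways a coordinate can be pivotal. Our proof also treats one coordinate at a time, and applying \eqref{PA} to $k$ subsets of a single factor is taken from \cite{BaK}; Goldstein and Rinott \cite[Section 4]{GR} use association in a similar way. Arratia, Garibaldi and Hales \cite[Section 3]{AGH} express witnesses through projections of complements, in order to settle questions of measurability. What this note adds is the recursion \eqref{rec} below, which replaces the study of witnesses under splitting.

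\section{Proof}

For $0\leq i\leq n$ let
\[
\Gamma_i=\Omega_1\times\cdots\times\Omega_i\times\Omega_{i+1}^k\times\cdots\times\Omega_n^k .
\]
Thus $\Gamma_n=\Omega$. We view a point of $\Gamma_0$ as a $k\times n$ array whose $i$th column lies in $\Omega_i^k$; the rows of a random array are then independent, each with law $\mu$. For $i\in[n]$ and $j\in[k]$, let $\pi_{i,j}:\Gamma_{i-1}\to\Gamma_i$ be the projection that replaces the $i$th column by its $j$th entry.

\begin{proof}[Proof of Theorem \ref{main}]
Reversing all the orders if necessary, we may assume the $A_j$'s are increasing. Fix $r$, and let $D_0\subseteq\Gamma_0$ consist of the arrays in which row $j$ belongs to $A_j$ for fewer than $r$ values of $j$. For $i\in[n]$ put
\begin{equation}\label{rec}
D_i=\bigcap_{j=1}^k\pi_{i,j}(D_{i-1})\ \subseteq\ \Gamma_i .
\end{equation}
Each $D_i$ is decreasing, since $D_0$ is, and projections and intersections preserve this property. We show that
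\[
\Pr(Y<r)=\Pr(D_0)\leq\Pr(D_1)\leq\cdots\leq\Pr(D_n)\leq\Pr(X<r),
\]
where the equality holds because the rows are independent.

To compare $D_{i-1}$ with $D_i$, fix everything outside the $i$th column. Let $F\subseteq\Omega_i^k$ be the resulting section of $D_{i-1}$, and let $F_1,\ldots,F_k\subseteq\Omega_i$ be its coordinate projections, which are decreasing. By \eqref{rec}, the corresponding section of $D_i$ is $F_1\cap\cdots\cap F_k$. Since $F\subseteq F_1\times\cdots\times F_k$, \eqref{PA} gives
\[
\mu_i^k(F)\leq\mu_i(F_1)\cdots\mu_i(F_k)\leq\mu_i(F_1\cap\cdots\cap F_k).
\]
Averaging over the fixed entries yields $\Pr(D_{i-1})\leq\Pr(D_i)$.

Finally, let $\omega\in D_n$, and suppose the events $A_j$ ($j\in I$) have disjoint witnesses $S_j$ at $\omega$. By disjointness there is a map $c:[n]\to[k]$ that equals $j$ on $S_j$ for each $j\in I$. By \eqref{rec}, $\omega$ is the image of some array in $D_0$ under $\pi_{n,c(n)}\circ\cdots\circ\pi_{1,c(1)}$; that is, for each $i$ the array has $\omega_i$ in row $c(i)$ of column $i$. For $j\in I$, row $j$ therefore agrees with $\omega$ on $S_j$, and so belongs to $A_j$. As the array is in $D_0$, this forces $|I|<r$. Hence $D_n\subseteq\{X<r\}$.
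\end{proof}

\begin{thebibliography}{10}

\bibitem{AGH}
R.~Arratia, S.~Garibaldi, and A.~W. Hales.
\newblock The van den Berg--Kesten--Reimer operator and inequality for infinite spaces.
\newblock arXiv:1508.05337, 2015.

\bibitem{BaK}
J.~D. Baron and J.~Kahn.
\newblock A natural extension of the BK inequality.
\newblock arXiv:1905.02883, 2019.

\bibitem{BF}
J.~van den Berg and U.~Fiebig.
\newblock On a combinatorial conjecture concerning disjoint occurrences of events.
\newblock {\em Ann. Probab.}, 15:354--374, 1987.

\bibitem{BK}
J.~van den Berg and H.~Kesten.
\newblock Inequalities with applications to percolation and reliability.
\newblock {\em J. Appl. Probab.}, 22(3):556--569, 1985.

\bibitem{CT}
R.~Cerf and P.~Tesio.
\newblock The case of equality in BK.
\newblock arXiv:2607.02272, 2026.

\bibitem{GR}
L.~Goldstein and Y.~Rinott.
\newblock Functional BKR inequalities, and their duals, with applications.
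\newblock {\em J. Theoret. Probab.}, 20:275--293, 2007.
\newblock Revised version: arXiv:1508.07267.

\bibitem{Grimmett}
G.~R. Grimmett.
\newblock {\em Percolation}.
\newblock Springer, Berlin, 2nd edition, 1999.

\bibitem{Harris}
T.~E. Harris.
\newblock A lower bound for the critical probability in a certain percolation process.
\newblock {\em Proc. Cambridge Philos. Soc.}, 56(1):13--20, 1960.

\bibitem{McD}
C.~McDiarmid.
\newblock General percolation and random graphs.
\newblock {\em Adv. Appl. Probab.}, 13:40--60, 1981.

\bibitem{Reimer}
D.~Reimer.
\newblock Proof of the van den Berg--Kesten conjecture.
\newblock {\em Combin. Probab. Comput.}, 9(1):27--32, 2000.

\end{thebibliography}

\end{document}
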